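# On the Limits of Efficient Ranking Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close an efficient algorithm can come to the Bayes risk in query-dependent ranking. Each query has $m$ results with integer feature vectors, and the pairs in a fixed graph $H$ are compared. We assume that the comparisons are independent given the query and that some linear score agrees with all expected preferences. The feature distribution and the noise are otherwise arbitrary.

Let $A(H)$ be the number of acyclic orientations of $H$. We give an algorithm that returns a linear score with at most $\log_2 A(H)+\varepsilon$ expected excess disagreements per query. Its running time is polynomial in the dimension, the bit length and $1/\varepsilon$, and exponential in the number of comparisons per query. It is a statistical query algorithm, and we prove that no efficient statistical query algorithm improves its guarantee by more than a factor of 8, for any $H$.

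When all pairs are compared once, the optimal excess risk per comparison in this model is $\Theta(\log m/m)$, and our bounds agree within a factor $2+o(1)$. If learning halfspaces with Massart noise is hard, then every polynomial-time algorithm has worst-case excess risk $\Omega(1/m)$ per comparison, even under the low-noise condition of Duchi, Mackey and Jordan.

---

The purpose of a surrogate loss is to make learning tractable without giving up optimal prediction. Duchi, Mackey & Jordan (2010) found that these aims conflict for ranking with the pairwise disagreement loss. Standard convex surrogates are inconsistent even when the expected preferences are acyclic and satisfy a reverse triangle inequality, which those authors call the low-noise condition. They also constructed a surrogate that is consistent under this condition.

That theory minimizes the surrogate risk over all measurable functions, so each query is in effect solved separately. An actual ranker, such as the linear model in their experiments, must share parameters across queries, and it may never see a query twice. The motivating question therefore remains: if the model contains a Bayes-optimal ranking, how much of the optimal performance can *any* efficient method recover?

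We answer this question for linear scores and conditionally independent comparisons, up to a constant factor, in the statistical query model. The answer depends on the feedback collected within one query. If all pairs among $m$ results are compared, where $m$ is fixed and the dimension grows, an efficient algorithm can come within $\log_2 m!+\varepsilon$ disagreements of the Bayes ranking. No efficient statistical query algorithm can guarantee fewer than $\frac12(\log_2 m!-m)$. The familiar sorting bound is thus also the price of efficiency.

The upper bound needs no margin, no link function, and no bound keeping the noise away from a fair coin. It is also smaller than the error left by denoising each training list separately, which can be of order $m^{3/2}$. Our algorithm looks for a score against which certain bets on the comparisons make no profit. We show that a profitable bet always yields a cutting plane, and that the absence of one bounds the excess risk by an entropy.

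Section 1 gives the model and the main theorem. Section 2 proves the lower bounds, and Section 3 presents the algorithm and its consequences. Section 4 lists what remains open. Three technical proofs are in Appendix A.

## 1. Efficient Learning of Rankings

Fix a loopless multigraph $H$ on $\{1,\dots,m\}$ without isolated vertices, and number its edges $1,\dots,n$. A *query* is an arbitrary random element $Q$. It determines a list $\boldsymbol x=(x_1,\dots,x_m)$ of feature vectors $x_i\in\mathbb Z^d$, where $d\ge2$ and $|x_i|_\infty\le 2^b$.

For an edge $e$ with endpoints $i<j$, we observe a comparison $Y_e\in[-1,1]$. A positive value is a preference for $i$, with weight $|Y_e|$. We write
$$z_e=x_i-x_j,\qquad a_e=\mathbb E[Y_e\mid Q].$$
The learner receives independent copies of $(\boldsymbol x,Y)$. The rest of $Q$ may be hidden.

An ordering of the results induces an orientation $\pi\in\{\pm1\}^n$, with $\pi_e=1$ when $i$ is placed above $j$. Let $\mathcal A$ be the set of these acyclic orientations, and let $A(H)=|\mathcal A|$. A *ranking rule* $h$ maps lists to $\mathcal A$. Its risk is the expected weight of the violated comparisons,
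$$R(h)=\mathbb E\sum_e\big(-h_e(\boldsymbol x)Y_e\big)_+ .$$
A vector $w\in\mathbb R^d$ gives the rule $\pi^w$, with $\pi^w_e=1$ if $w\cdot z_e>0$ and $\pi^w_e=-1$ otherwise. This rule sorts by score and breaks ties by index.

**Assumption A.** *(i) The comparisons $Y_1,\dots,Y_n$ are independent given $Q$. (ii) There is $w^*\in\mathbb R^d$ such that, almost surely, $a_e\,(w^*\cdot z_e)>0$ for every $e$ with $a_e\ne0$.*

Part (ii) says that one linear score sorts the graph of expected preferences for every query. The Bayes risk is then $R^*=R(\pi^{w^*})$, and
$$R(h)-R^*=\mathbb E\sum_e|a_e|\,1_{(h_e(\boldsymbol x)a_e<0)}.\tag{1}$$
Empirical risk minimization over $w$ makes (1) smaller than $\varepsilon$ with $\mathrm{poly}(n,d,1/\varepsilon)$ examples, by the VC bound for halfspaces. The obstacle we study is therefore computational.

**Definition 1.** *A learner* guarantees $\Delta$ *if, for all $d$ and $b$ and every distribution satisfying Assumption A, it returns a rule with $R(h)-R^*\le\Delta$ with probability at least $2/3$. It is* efficient *if it and its output run in time polynomial in $d$ and $b$, with $H$ fixed.*

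*A* statistical query (SQ) learner *accesses the data only by requesting expectations of functions $F(\boldsymbol x,Y)\in[-1,1]$, each answered within an additive tolerance (Kearns, 1998). An efficient SQ learner must also use tolerance at least $1/\mathrm{poly}(d,b)$. We let $\theta(H)$ be the infimum of the values $\Delta$ that efficient SQ learners guarantee.*

**Theorem 2.** *For every $H$,*
$$\tfrac18\log_2A(H)\le\theta(H)\le\log_2A(H).$$
*For the complete graph $K_m$,*
$$\tfrac12(\log_2m!-m)\le\theta(K_m)\le\log_2m!.$$

The upper bounds are obtained with linear rules, while the lower bounds apply to arbitrary rules. Dividing by $\binom m2$ shows that the optimal excess risk per comparison on $K_m$ lies between $(1-o(1))\log_2m/m$ and $(2+o(1))\log_2m/m$.

## 2. The Difficulty of Efficient Ranking

### 2.1. A general lower bound

We hide the answers received by a sorting algorithm. A *comparison tree of depth $T$* is a complete binary tree whose internal nodes are labeled by edges of $H$, with no edge repeated along a path. The two branches at a node are the two orientations of its edge. We require that every leaf $\omega\in\{\pm1\}^T$ have an ordering of the results that agrees with all $T$ answers on its path. Let $r_i(\omega)$ be the position of result $i$ in that ordering, counted from the bottom.

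**Lemma 3.** *Every $H$ has a comparison tree of depth at least $\frac14\log_2A(H)$. The graph $K_m$ has one of depth at least $\log_2m!-m$.*

The proof, by binary insertion, is in Appendix A.

Each answer will be hidden by the following gadget. Let $p\ge5$ be prime, and represent residues modulo $p$ by the integers in $(-p/2,p/2)$. A *secret* is a vector $s\in\{0,1\}^k$ of odd weight. To draw $\zeta=(\xi,v)$, take $\xi$ uniform on $\mathbb Z_p^k$, take a uniform sign $y$, and set
$$v\equiv s\cdot\xi+y\pmod p.$$
Relative to the uniform law on $\mathbb Z_p^{k+1}$, the gadget has density
$$f_s(\zeta)=\tfrac p2\,1_{(v-s\cdot\xi\,\equiv\,\pm1)}.$$

Put $D=\lceil k^{2/3}\rceil$. Call $\zeta$ *clean* if the integer $s\cdot\xi$ has absolute value at most $Dp$. Let $c_s(\zeta)$ be the indicator of this event. Let $\chi_s(\zeta)=y\,c_s(\zeta)$ on the support of $f_s$, and $\chi_s=0$ elsewhere. By Chebyshev's inequality, $\zeta$ is clean with probability at least $1-k^{-1/3}$.

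At a clean point of the support, $v-s\cdot\xi=jp+y$ for an integer $j$ with $|j|\le D$. Interpolation in this single variable gives a real polynomial $F_s(\zeta)$, of degree at most $4D+1$, that equals $\chi_s(\zeta)$ at all such points. Nevertheless, different secrets are almost uncorrelated, as the next lemma shows. Its proof is in Appendix A.

**Lemma 4.** *For distinct secrets $s,s'$ and uniform $\zeta$,*
$$\mathbb E[f_sf_{s'}]=1,\qquad\big|\mathbb E[f_s\chi_s\,f_{s'}\chi_{s'}]\big|\le 4/p.$$

**Theorem 5.** *If $H$ has a comparison tree of depth $T\ge1$, then $\theta(H)\ge T/2$.*

**Proof** We let $k\to\infty$ with $H$ fixed. Choose a prime $p$ between $2^{k/(4T)}$ and twice that number. For each secret $s$ we define a distribution $P_s$.

The query consists of $T$ independent gadgets $\zeta_1,\dots,\zeta_T$ with secret $s$. Abbreviate $\chi_l=\chi_s(\zeta_l)$ and $c_l=c_s(\zeta_l)$. Let $J$ be the length of the initial run of clean gadgets. Descend the tree for $J$ steps with answers $\chi_1,\dots,\chi_J$, and set $Y_e=\chi_j$ on the edge met at step $j$. All other comparisons are independent fair signs. Assumption A(i) holds.

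*A linear score.* Consider the scores
$$t_i=\sum_{\omega\in\{\pm1\}^T}r_i(\omega)\prod_{l=1}^T\big(1+\omega_lF_s(\zeta_l)\big)^2 .$$
The leaf weights in this sum are nonnegative, and their total is $\prod_l(2+2F_s(\zeta_l)^2)>0$. A leaf has positive weight only if it begins with $\chi_1,\dots,\chi_J$. Hence the scores strictly agree with all $J$ edges on which $a_e\ne0$.

Each $t_i$ is a polynomial of degree at most $2T(4D+1)$ in the $T(k+1)$ gadget coordinates. Let $x_i$ consist of $m$ blocks, the $i$th listing all monomials up to that degree and the others being zero. This feature map does not depend on $s$, and $t_i=w^*\cdot x_i$ for a suitable $w^*$. So Assumption A(ii) holds, with
$$d=2^{O(k^{2/3}\log k)},\qquad b=O(k^{5/3}).$$
Every polynomial in $d$ and $b$ is therefore $2^{o(k)}$.

*Correlations.* Under a reference law $P_0$, let the $\zeta_l$ and $Y\in\{\pm1\}^n$ be uniform and independent. Let $y_1,\dots,y_T$ be the answers obtained by descending the tree according to $Y$. Under $P_0$ these are independent fair signs. The likelihood ratio of $P_s$ to $P_0$ is
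$$\ell_s=\prod_{l=1}^Tf_s(\zeta_l)\prod_{l\le J}(1+\chi_ly_l)
=\prod_{l=1}^Tf_s(\zeta_l)\Big(1+\sum_{j=1}^T\chi_jy_j\prod_{l<j}(c_l+\chi_ly_l)\Big).$$

Fix $s\neq s'$, and put $B=\mathbb E[f_s\chi_sf_{s'}\chi_{s'}]$ and $C=\mathbb E[f_sc_sf_{s'}c_{s'}]$ for uniform $\zeta$. Then $|B|\le C\le1$. In the product $\ell_s\ell_{s'}$, terms with different indices $j$ have mean zero, because the sign $y_j$ with the larger index occurs only once. Lemma 4 gives
$$\big|\mathbb E_0[(\ell_s-1)(\ell_{s'}-1)]\big|=\Big|\sum_{j=1}^TB(C+B)^{j-1}\Big|\le\frac{2^{T+2}}p .$$
Also $\mathbb E_0(\ell_s-1)^2\le p^T$, since $\ell_s\le p^T$.

Set $\tau^2=2^{T+3}/p$, so that $\tau=2^{-\Omega(k)}$. Given $|F|\le1$, let $S$ be the set of secrets with $\mathbb E_sF-\mathbb E_0F>\tau$. By Cauchy–Schwarz,
$$\tau^2|S|^2\le\mathbb E_0\Big(\sum_{s\in S}(\ell_s-1)\Big)^2\le|S|p^T+\tfrac12\tau^2|S|^2 .$$
Applying this also to $-F$, we find that $|\mathbb E_sF-\mathbb E_0F|>\tau$ for at most $4p^T/\tau^2\le2^{k/2}$ secrets.

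*The learner.* Fix the random bits of an efficient SQ learner, and answer all of its requests according to $P_0$. Let $h$ be its output, and treat the loss of $h$, divided by $n$, as one more request. There are $2^{o(k)}$ requests and $2^{k-1}$ secrets, and the learner's tolerance eventually exceeds $\tau$.

Thus, for all but an $o(1)$ fraction of the secrets, the answers are valid for $P_s$, and the risk of $h$ under $P_s$ is within $n\tau$ of its risk under $P_0$. The latter risk is $n/2$. The Bayes risk under $P_s$ is $n/2-\mathbb EJ/2$, and $\mathbb EJ\ge T(1-Tk^{-1/3})$. So the excess risk is at least $T/2-o(1)$.

Finally, let the oracle for $P_s$ give the $P_0$ answer whenever that answer is valid. Averaging over the random bits, we obtain a secret on which the learner incurs this excess risk with probability $1-o(1)$. □

### 2.2. Low noise and bounded noise

In this subsection $H=K_m$, and we write $a_{ji}=-a_{ij}$. The *low-noise* condition of Duchi et al. (2010) requires $a_{ik}\ge a_{ij}+a_{jk}$ whenever $a_{ij}>0$ and $a_{jk}>0$. The noise is *$\beta$-bounded* if $|a_e|\ge\beta$ for all $e$.

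**Corollary 6.** *Even on low-noise distributions, no efficient SQ learner guarantees less than $\frac12\lfloor m/2\rfloor$.*

**Proof** Use the proof of Theorem 5 with the tree that asks about $\lfloor m/2\rfloor$ fixed disjoint pairs. The edges with $a_e\ne0$ form a matching, so the low-noise condition holds. □

Like parity, the family in Theorem 5 has algebraic structure that methods outside the SQ model can exploit. For unrestricted algorithms we use a different source of hardness. A halfspace has *Massart noise* $\eta$ if each label is flipped with a probability that may depend on the input but is at most $\eta$.

**Assumption B.** *There are constants $\eta\in(0,\frac12)$ and $c>0$ such that no $\mathrm{poly}(d,b)$-time algorithm learns every halfspace with Massart noise $\eta$, under every distribution on $b$-bit integer inputs, to excess error $c$ with probability at least $1/2$.*

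Diakonikolas et al. (2022) derive the corresponding statement for real inputs from the subexponential hardness of Learning with Errors.

**Theorem 7.** *Suppose Assumption B holds, and let $k=\lfloor m/2\rfloor$.*

*(a) No efficient learner guarantees $ck/10$, even on low-noise distributions.*

*(b) The same holds on distributions with $(1-2\eta)$-bounded noise.*

*(c) If Assumption A(i) is dropped, no efficient learner guarantees $ck(m-k)/10$, even on low-noise distributions.*

**Proof** By appending a constant coordinate, we may take the halfspace to be $\operatorname{sign}(u\cdot z)$, with $u\cdot z\ne0$ on all inputs. Given independent examples $(z_r,y_r)$ for $r\le k$, form a list with
$$x_{2r-1}=(z_r,r),\qquad x_{2r}=(0,r),\qquad Y_{2r-1,2r}=y_r.$$
If $m$ is odd, put $x_m=(0,k+1)$. For (a), make all other comparisons fair coins. For (b), let them favor the larger last coordinate without noise. In each case the stated noise condition holds, and Assumption A holds with $w^*=(u,M)$ for large $M$.

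Suppose the learner returns a rule with excess risk at most $\Delta$. Draw one fresh list and a uniform index $r\le k$. Classify a point $z$ by substituting it for $z_r$ and reading the rule's verdict on the pair $(2r-1,2r)$. By (1), the expected excess error of this classifier is at most $\Delta/k$. It is thus at most $10\Delta/k$ with probability at least $9/10$. Taking $\Delta=ck/10$ contradicts Assumption B.

For (c), use a single example $(z,y)$. Give $k$ results the feature vector $z$ and the others the vector $0$. Set all $k(m-k)$ comparisons between the two groups equal to $y$, and set the rest to zero. Reading the verdict on a uniformly chosen pair between the groups gives the same contradiction. □

Part (c) explains why we assume independence. Without it, longer lists need not help.

## 3. Attaining the Limit

Consider a gambler who sees our ranking $\pi$ and believes that $\sigma$ is better. On each edge where the two differ, the gambler stakes all current wealth on $\sigma$. Starting from one unit, the final wealth is
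$$M_{\pi,\sigma}=\prod_{e:\,\sigma_e\ne\pi_e}(1+\sigma_eY_e).$$
For a candidate $w$, orientations $\pi,\sigma\in\mathcal A$, and an edge $e$ with $\sigma_e\ne\pi_e$, define the scaled gain on that edge by
$$U_{\pi,\sigma,e}=2^{1-n}\,1_{(\pi^w=\pi)}\;\sigma_eY_e\prod_{e'<e:\ \sigma_{e'}\ne\pi_{e'}}(1+\sigma_{e'}Y_{e'})\ \in[-1,1].\tag{2}$$
These variables are observable. The next lemma shows that it suffices to keep their means small. We write $\operatorname{Ent}$ for Shannon entropy in bits.

**Lemma 8.** *Suppose Assumption A holds, and let $\rho=\varepsilon/(3n2^nA(H))$. If $\mathbb EU_{\pi,\sigma,e}\le3\rho$ for all $\pi,\sigma,e$, then*
$$R(\pi^w)-R^*\le\operatorname{Ent}\big(\pi^{w^*}\mid\pi^w\big)+\varepsilon .$$

**Proof** Telescoping the product gives
$$1_{(\pi^w=\pi)}(M_{\pi,\sigma}-1)=2^{n-1}\sum_{e:\,\sigma_e\ne\pi_e}U_{\pi,\sigma,e}.$$
Therefore
$$\mathbb E\big[1_{(\pi^w=\pi)}M_{\pi,\sigma}\big]\le\mathrm P(\pi^w=\pi)+\frac{\varepsilon}{2A(H)}.\tag{3}$$

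Write $\sigma^*=\pi^{w^*}$, and let $\Delta_Q=\sum_{e:\,\sigma^*_e\ne\pi^w_e}|a_e|$. By (1), $\mathbb E\Delta_Q$ is the excess risk. We have $\sigma^*_ea_e=|a_e|$, and $1+x\ge2^x$ on $[0,1]$. Conditional independence thus gives
$$\mathbb E[M_{\pi^w,\sigma^*}\mid Q]=\prod_{e:\,\sigma_e^*\ne\pi^w_e}(1+|a_e|)\ge2^{\Delta_Q}.$$

Let $q(\sigma\mid\pi)$ be the conditional law of $\sigma^*$ given $\pi^w=\pi$. Since wealth is nonnegative, (3) implies
$$\mathbb E\big[q(\sigma^*\mid\pi^w)\,2^{\Delta_Q}\big]\le\sum_{\pi,\sigma}q(\sigma\mid\pi)\,\mathbb E\big[1_{(\pi^w=\pi)}M_{\pi,\sigma}\big]\le1+\frac\varepsilon2 .$$
By Jensen's inequality, $\mathbb E\Delta_Q-\operatorname{Ent}(\sigma^*\mid\pi^w)\le\log_2(1+\varepsilon/2)\le\varepsilon$. □

The exponent $\Delta_Q$ is linear in the biases $|a_e|$, whereas the information in one weak comparison is quadratic in its bias. The expected wealth detects weak preferences through rare outcomes, which we can observe because there are many queries.

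We next turn a profitable bet into progress. The vector in Assumption A(ii) can be replaced by an integer vector $w^\circ$ with
$$|w^\circ|_\infty\le W:=(d2^{b+1})^d.$$
Indeed, consider the inequalities $v\cdot z\ge1$, one for each integer $z$ with $|z|_\infty\le2^{b+1}$ and $w^*\cdot z>0$. They are feasible. Take a basic solution, apply Cramer's rule, and clear the denominator. Define
$$\Lambda=\big\lceil\log_2(4Wd2^{b+1})\big\rceil,\qquad K=16d\Lambda .$$

**Lemma 9.** *Suppose Assumption A holds. Let $|w|_\infty=1$, and suppose we are given $\pi,\sigma,e$ with $\mathbb EU_{\pi,\sigma,e}\ge\rho>0$. An SQ procedure with running time and inverse tolerance $\mathrm{poly}(n,d,b,1/\rho)$ finds a vector $g$ such that*
$$w\cdot g<0\qquad\text{and}\qquad w^\circ\cdot g\ge r_0|g|,\qquad\text{where }r_0=\frac{\rho^2\,2^{-2\Lambda}}{256K^3}.$$

With exact expectations, a suitably weighted mean of $Y_ez_e$ would serve as $g$. The difficulty is that pairs carrying no preference may have exponentially larger score differences than the informative pairs, so that their sampling error hides the signal. The proof in Appendix A reweights the data until this cannot happen.

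**Theorem 10.** *Under Assumption A, for every $\varepsilon\in(0,1]$, an SQ algorithm with running time and inverse tolerance $2^{O(n)}\mathrm{poly}(d,b,1/\varepsilon)$ returns $w$ such that*
$$R(\pi^w)-R^*\le\operatorname{Ent}\big(\pi^{w^*}\mid\pi^w\big)+\varepsilon\le\log_2A(H)+\varepsilon .$$
*Given independent examples, it succeeds with probability $1-\delta$ in time $2^{O(n)}\mathrm{poly}(d,b,1/\varepsilon,\log(1/\delta))$.*

**Proof** Take $\rho$ as in Lemma 8. Run the ellipsoid method, starting from the ball of radius $2^{\Lambda+1}$ about the origin. At a center $c$, put $w=c/|c|_\infty$, or take any $w$ with $|w|_\infty=1$ if $c=0$. Estimate every mean in (2) within $\rho$.

If all estimates are at most $2\rho$, return $w$. Lemma 8 then applies.

Otherwise we have identified a mean that is at least $\rho$, and Lemma 9 supplies $g$. Keep the halfspace $\{v:v\cdot g\ge c\cdot g\}$. Since $c\cdot g\le0$, this halfspace contains the ball of radius $r_0$ about $w^\circ$.

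Each central cut reduces the volume by a factor $e^{-\Omega(1/d)}$ and can be carried out with polynomial precision (Grötschel et al., 1988, Chapter 3). Every ellipsoid contains the small ball, so the algorithm returns after $O(d^2\log(2^\Lambda/r_0))$ cuts. There are at most $nA(H)^2$ means to estimate per cut, and $A(H)\le2^n$. This gives the running time. The last claim follows by answering each request from a fresh sample and applying Hoeffding's inequality. □

Theorem 2 follows from Lemma 3, Theorem 5 and Theorem 10. We record three further consequences. The first determines the list length needed for a given accuracy.

**Corollary 11.** *Let $H=K_m$ and $\alpha\in(0,1)$, and suppose Assumption A holds. There is an absolute constant $C$ such that, if $m\ge C\alpha^{-1}\log(2/\alpha)$, excess risk $\alpha$ per comparison is attainable in time $2^{O(\alpha^{-2}\log^2(2/\alpha))}\mathrm{poly}(m,d,b)$. Conversely, as $\alpha\to0$, an efficient SQ learner with this accuracy requires $m=\Omega(\alpha^{-1}\log(1/\alpha))$.*

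**Proof** From each list, keep a uniformly random subset of $m_0\geq2$ results, in their original index order. Regard the subset as part of the query. This preserves Assumption A, and it preserves the excess risk per comparison of every linear rule. Theorem 10 with $\varepsilon=1$ bounds that excess by
$$\frac{\log_2m_0!+1}{\binom{m_0}2}\le\frac{2\log_2m_0}{m_0-1}.$$
Take $m_0$ of order $\alpha^{-1}\log(2/\alpha)$. For the converse, Theorem 2 and $m!\ge m^{m/2}$ give $\alpha\ge\log_2m/(8m)$. □

The conditional entropy in Theorem 10 can be much smaller than $\log_2A(H)$. Under bounded noise this removes the logarithm.

**Corollary 12.** *Let $H=K_m$, and suppose Assumption A holds with $\beta$-bounded noise. With $\varepsilon=1$, the algorithm of Theorem 10 has excess risk at most $m\,(6+2\log_2(1/\beta))$.*

**Proof** Let the excess risk be $mx$. Let $I_i$ count the results placed above $i$ by $\pi^w$ and below $i$ by $\pi^{w^*}$. These counts and $\pi^w$ determine $\pi^{w^*}$, and $\sum_i\mathbb EI_i\le mx/\beta$ by (1).

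A nonnegative integer variable with mean $\mu$ has entropy at most $\log_2(\mathrm e(1+\mu))$. By concavity and Theorem 10,
$$x\le\log_2\big(\mathrm e(1+x/\beta)\big)+1/m\le2+\log_2(1/\beta)+\log_2(1+x).$$
The claim follows from $\log_2(1+x)\le1+x/2$. □

Combined with Theorem 7(b), this settles the bounded-noise case under Assumption B. For each fixed $\beta\le1-2\eta$, the best excess risk per comparison among all efficient learners is $\Theta(1/m)$.

**Corollary 13.** *Consider binary classification on $b$-bit integer inputs, where $\mathbb E[y\mid x]$ has the sign of $w^*\cdot x$ whenever it is nonzero. Given $k$ conditionally independent labels per example, a halfspace with excess error at most $(1+\varepsilon)/k$ can be learned in time $2^{O(k)}\mathrm{poly}(d,b,1/\varepsilon)$.*

**Proof** Take $m=2$, $x_1=x$ and $x_2=0$, and let $H$ consist of $k$ parallel edges. Then $A(H)=2$, and (1) is $k$ times the excess classification error. □

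### 3.1. Relationship to prior work

Calauzènes et al. (2012) extended the inconsistency results of Duchi et al. (2010) to all convex score-based surrogates. Ramaswamy & Agarwal (2016) showed that a convex surrogate calibrated for all preference distributions needs $\Omega(m^2)$ outputs. These results restrict the form of a loss, whereas Theorems 5 and 7 concern the cost of learning. Duchi et al. (2013) recovered consistency by aggregating a growing number of judgments on each query. Corollary 11 shows that, in our model, growing feedback per query is also necessary for efficient SQ learners.

On the algorithmic side, Fotakis et al. (2022) learn linear label rankings under bounded noise when the features are Gaussian, and Ge et al. (2024) study the learnability of linear utilities from individual comparisons. For arbitrary distributions, Diakonikolas et al. (2019) and Chen et al. (2020) learn halfspaces with Massart noise to error $\eta+\varepsilon$. Applied to pairs, that guarantee does not improve with $m$, and it becomes trivial when some comparisons are fair coins.

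The work of Chen et al. (2020) is the closest to our algorithm. Building on Cohen (1997), they obtain cutting planes by reweighting regions where the current halfspace performs poorly. Lemma 9 follows this strategy. It also adapts outlier removal (Blum et al., 1998; Dunagan & Vempala, 2004) and spectral filtering (Diakonikolas et al., 2016). What is new is that the weight on one comparison depends on the *outcomes of the others*, and that no noise bound is needed.

Testing forecasts by betting is classical (Shafer & Vovk, 2001), and auditing a predictor on its own level sets is familiar from multicalibration (Hébert-Johnson et al., 2018). The quantity $\log_2A(H)$ is the mistake bound of the halving algorithm, and our comparison trees are the mistake trees of Littlestone (1988).

The gadget of Section 2.1 is a discrete analogue of the construction of Nasser & Tiegel (2022), which builds on Diakonikolas & Kane (2022). The passage from small correlations to an SQ lower bound is standard (Feldman et al., 2017). Our contribution there is to compose the gadgets along an adaptive tree while retaining one linear score. This composition produces the factor $\log m$.

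## 4. Discussion

For linear ranking with conditionally independent comparisons, the best excess risk of an efficient SQ learner is, within a constant factor, the logarithm of the number of acyclic orientations of the comparison graph. On the complete graph, the low-noise condition improves this limit by at most a logarithmic factor. Longer lists drive the excess risk per comparison to zero with no noise condition beyond Assumption A.

Several gaps remain. The constant for the complete graph is known only within a factor $2+o(1)$. Outside the SQ model our lower bound is conditional and lacks the factor $\log m$, and we do not know whether that factor is needed under low noise. Finally, our algorithm is exponential in the number of comparisons it uses per query, so it is not a practical method for long lists. It would be valuable to find the optimal excess risk when the running time must also be polynomial in $m$.

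## A. Auxiliary Proofs

**Proof of Lemma 3** Process the vertices in a fixed sequence, maintaining a linear order on those already processed. If vertex $i$ has $d_i^-$ distinct earlier neighbors, put $\ell_i=\lfloor\log_2(1+d_i^-)\rfloor$. Select $2^{\ell_i}-1$ of these neighbors, and locate $i$ among them by binary search in the current order. This takes exactly $\ell_i$ comparisons. Every sequence of answers agrees with some position for $i$, and we insert $i$ there. The result is a comparison tree of depth $\sum_i\ell_i$.

For $K_m$ the depth is $\sum_{i\le m}\lfloor\log_2i\rfloor\ge\log_2m!-m$.

In general, let $d_i$ be the number of distinct neighbors of $i$, and choose the sequence uniformly at random. Then $1+d_i^-$ is uniform on $\{1,\dots,1+d_i\}$. For positive integers $j$ we have $\lfloor\log_2j\rfloor\ge\frac12\log_2j$ and $j!\ge j^{j/2}$. Hence $\mathbb E\ell_i\ge\frac14\log_2(1+d_i)$.

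It remains to recall the standard bound $A(H)\le\prod_i(1+d_i)$. Parallel edges do not affect $A(H)$, so we may take $H$ simple. If two distinct orientations have the same out-degrees, the edges on which they differ form a balanced directed graph, which contains a directed cycle. An acyclic orientation is therefore determined by its out-degrees. □

**Proof of Lemma 4** Averaging first over $v$ gives
$$\mathbb E[f_sf_{s'}]=\frac p4\sum_{y,y'=\pm1}\mathrm P\big((s-s')\cdot\xi\equiv y'-y\big)=1,$$
because $s-s'\not\equiv0$. Similarly,
$$\mathbb E[f_s\chi_sf_{s'}\chi_{s'}]=\frac p4\big(2\psi(0)-\psi(2)-\psi(-2)\big),$$
where $\psi(r)=\mathrm P\big((s-s')\cdot\xi\equiv r,\ c_s=c_{s'}=1\big)$. It suffices to show that $|\psi(\pm2)-\psi(0)|\le7/p^2$.

By symmetry, assume $s_i=1$ and $s_i'=0$ for some $i$. Adding $\pm2$ to $\xi_i$ modulo $p$ is a bijection from the event $(s-s')\cdot\xi\equiv0$ to the event $(s-s')\cdot\xi\equiv\pm2$. It leaves $c_{s'}$ unchanged, and it can change $c_s$ in only two ways.

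First, $\xi_i$ may wrap around, which happens for two values of $\xi_i$. Distinct vectors of odd weight differ in at least two places, so $\xi_i$ and $(s-s')\cdot\xi$ are independent and uniform modulo $p$. This case contributes at most $2/p^2$.

Second, $s\cdot\xi$ may lie within $2$ of $\pm Dp$, which confines it to five residues. Distinct nonzero $0/1$ vectors are linearly independent modulo $p$, so $s\cdot\xi$ and $(s-s')\cdot\xi$ are also independent and uniform. This case contributes at most $5/p^2$. □

**Proof of Lemma 9** Write $U=U_{\pi,\sigma,e}$ and $u=\mathbb E[U\mid Q]$, and let $E$ be the event $\pi^w=\pi$. Then $U=0$ off $E$. By Assumption A(i), $u$ is a nonnegative multiple of $\sigma_ea_e$.

*Step 1: normalizing the pair.* On $E$, the quantity $h=-\sigma_e\,w\cdot z_e$ is nonnegative, because $\sigma_e=-\pi_e$. Let $\iota$ be a signed coordinate vector with $w\cdot\iota=1$, and let $h_0=1/(2W)$. Define $Z=0$ off $E$, and on $E$ define
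$$Z=\frac{\sigma_ez_e-(h_0-h)_+\,\iota}{\max\{h,h_0\}}.$$
If $u\ne0$, then $\sigma_e\,w^\circ\cdot z_e$ is a nonzero integer with the sign of $u$. The term involving $\iota$ changes this inner product by at most $1/2$. The denominator lies between $h_0$ and $d2^{b+1}$. Therefore $|Z|,|w|,|w^\circ|\le2^\Lambda$, and
$$w\cdot Z=-1\ \text{ on }E,\qquad\operatorname{sign}(u)\,w^\circ\cdot Z\ge2^{-\Lambda}\ \text{ when }u\ne0.\tag{4}$$

*Step 2: reweighting.* Set
$$\kappa=\frac\rho{4K},\qquad\kappa'=\frac{\rho\kappa}{32},\qquad\lambda=\kappa\,2^{-10\Lambda}.$$
We maintain a weight $\phi(\boldsymbol x)\in[0,1]$ and a positive definite matrix $S$, and we write $\|v\|^2=v^\top S^{-1}v$. Initially $\phi=1_E$ and $S=2^{-2\Lambda}I$. We repeat two operations.

- **Trim.** Given $v$ with $\|v\|\ge1$ and $\mathbb E[\phi\,(v\cdot Z)^2]+\lambda|v|^2\le\kappa$, replace $\phi$ by $\phi\,1_{(|v\cdot Z|\le1)}$ and $S$ by $S+vv^\top$.
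- **Filter.** Given $v$ with $\|v\|\le1$ and $\mathbb E[\phi\,(U-\rho/2)(v\cdot Z)^2]\le-\kappa'$, replace $\phi$ by $\phi\,\big(1-(v\cdot Z)^2/K\big)$.

Each trim at least doubles $\det S$, and its vector satisfies $|v|^2\le2^{10\Lambda}$. After $j$ trims we thus have
$$2^j\,2^{-2\Lambda d}\le\det S\le\big((j+1)2^{10\Lambda}\big)^d,$$
so $j\le12d\Lambda+d\log_2(j+1)$. This fails at $j=K-1$, since $\log_2K\le3\Lambda$. Hence there are fewer than $K-1$ trims.

Wherever $\phi>0$, the quantity $Z^\top SZ$ starts at most $1$ and grows by at most $1$ per trim. It follows that
$$Z^\top SZ\le K\quad\text{and}\quad|v\cdot Z|\le\sqrt K\,\|v\|\ \text{ for all }v,\qquad\text{wherever }\phi>0.\tag{5}$$
In particular, filtering keeps $\phi$ in $[0,1]$.

Consider the potential $\Phi=\mathbb E[\phi\,(U-\rho/2)]$. It starts at least $\rho/2$ and never exceeds $1$. By Markov's inequality, a trim removes weight at most $\kappa$, and so lowers $\Phi$ by at most $\kappa$. A filter raises $\Phi$ by at least $\kappa'/K$. There are therefore at most $K/\kappa'$ filters, and at all times
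$$\mathbb E[\phi U]\ge\Phi\ge\rho/4.\tag{6}$$

To search for either operation, substitute $v=S^{1/2}y$, so that $\|v\|=|y|$. Each search becomes a smallest-eigenvalue problem for a weighted second-moment matrix of $S^{1/2}Z$, with $\lambda S$ added in the case of trimming. By (5), the entries being averaged are bounded by $2K$. We estimate these matrices within $\kappa'/8$ in operator norm, which needs only inverse polynomial tolerance. We then either find a vector for one of the operations or certify that, for all $v$,
$$\mathbb E[\phi\,(v\cdot Z)^2]+\lambda|v|^2\ge\tfrac\kappa2\|v\|^2,\qquad\mathbb E[\phi\,(U-\rho/2)(v\cdot Z)^2]\ge-2\kappa'\|v\|^2.\tag{7}$$
We stop when (7) is certified.

The thresholds for acting and for stopping differ by factors of two, and $S$ has condition number $2^{O(\Lambda)}$. Rational approximations of polynomial length therefore suffice for all square roots and eigenvectors.

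*Step 3: the cut.* By (6), there is positive probability that both $\phi>0$ and $u\ne0$. Then (4) and (5) give $\|v\|\ge2^{-\Lambda}/\sqrt K$ for $v=w$ and for $v=w^\circ$. Since $4K\le2^{6\Lambda}$, both vectors satisfy
$$\lambda|v|^2\le\kappa2^{-8\Lambda}\le\tfrac\kappa4\|v\|^2.$$
The first part of (7) now gives
$$\mathbb E[\phi\,(v\cdot Z)^2]\ge\tfrac\kappa4\|v\|^2\qquad\text{for }v\in\{w,w^\circ\}.\tag{8}$$
For $v=w$ the left side is at most $1$, so $\|w\|\le2/\sqrt\kappa$.

Put $t=w^\circ\cdot Z$. Both $\phi$ and $Z$ are determined by $Q$. Thus (8) and the second part of (7) give
$$\mathbb E[\phi\,u\,t^2]\ge\Big(\frac{\rho\kappa}8-2\kappa'\Big)\|w^\circ\|^2=\frac{\rho\kappa}{16}\|w^\circ\|^2 .$$

Let $g_0=\mathbb E[\phi UZ]$ and $\nu=\rho\kappa/(32\sqrt K)$. By (4), $ut=|u||t|$. Together with (5), this yields
$$w^\circ\cdot g_0=\mathbb E\big[\phi\,|u||t|\big]\ge\frac{\mathbb E[\phi\,u\,t^2]}{\sqrt K\,\|w^\circ\|}\ge2\nu\|w^\circ\|.$$
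On the other hand, (4) and (6) give $w\cdot g_0=-\mathbb E[\phi U]\le-\rho/4$.

Estimate $S^{1/2}g_0$ within Euclidean distance $\nu$, and call the estimate $S^{1/2}g$. By (5), this again needs only inverse polynomial tolerance. For every $v$ we have $|v\cdot(g-g_0)|\le\nu\|v\|$. Hence
$$w\cdot g\le-\frac\rho4+\frac{2\nu}{\sqrt\kappa}<0,\qquad w^\circ\cdot g\ge\nu\|w^\circ\|\ge\frac{\nu\,2^{-\Lambda}}{\sqrt K}.$$
Finally, $S\succeq2^{-2\Lambda}I$ and $|S^{1/2}g|\le2\sqrt K$, so $|g|\le2^{\Lambda+1}\sqrt K$. We conclude that
$$\frac{w^\circ\cdot g}{|g|}\ge\frac{\nu\,2^{-2\Lambda}}{2K}\ge r_0 .\qquad\square$$
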